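# Reconstructing Random Utility Models: Short Proofs by Swapping Two Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Utility Model (RUM) is a distribution over permutations of $n$ items. A Max-Dist oracle reports, for a given subset, how likely each of its items is to be ranked above the others. Chierichetti, Kumar, and Tomkins proved that $\Omega(2^n)$ queries are needed to reconstruct this oracle with error $o(2^{-3n/2})$. We give a proof whose only calculation is the expansion of $(1-1)^m$. It yields the same bound for every error below $2^{-n}$.

We also give short proofs of their other two primary results: reconstruction with $O(nk)$ Max-Dist queries for RUMs supported on $k$ permutations, and the upper and lower bounds for queries to small subsets. Swapping two items shows, in addition, that $O(nk)$ is optimal for $2\le k\le 2^{n/2}$, and it raises the subset size in their last lower bound from $2^{\Theta(\sqrt{\log n})}$ to $\Omega(\sqrt{n/\log n})$.

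## 1 Introduction

This paper concerns *discrete choice*: a user is shown some items and picks one. We would like to observe the choice probabilities on a few sets of items and deduce them on all the others.

**Random utility models.** In a RUM, the user draws a ranking of all the items from a fixed distribution and picks the best item on offer. Since one distribution governs every set, one might hope that a few sets determine the rest. Chierichetti, Kumar, and Tomkins [7] showed that a constant fraction of all sets must be queried. This is the first of their three primary results, and we treat it as the main theorem.

Their proof hides a small bias in a single set. To do so, it reweights the uniform distribution on permutations by signed binomial coefficients that depend on the position of one item. Checking that the other sets are unaffected takes a case analysis and a chain of binomial identities.

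We hide the bias by swapping two adjacent items. Let $A$ consist of these two items and everything ranked below them. The swap is visible exactly on the subsets of $A$ that contain both items. Inclusion–exclusion over $A$ then cancels the effect on every set but one.

### 1.1 Our contributions

**The exponential lower bound.** Section 3 proves the main theorem from first principles. As in [7], the algorithm may be adaptive and randomized, and may have any constant success probability. The error it is allowed grows from $o(2^{-3n/2})$ to anything below $2^{-n}$. A reader interested only in this theorem can stop after Section 3.

**Bounded support.** Section 4 condenses the $O(nk)$ upper bound of [7] into one induction and proves a matching lower bound. Theorem 4.1 of [7] also states a bound for the weaker Max-Sample oracle. We do not recover its exponents. In Section 4.2 we identify a gap in its derivation and prove a polynomial bound with larger exponents.

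**Small subsets.** Section 5 constructs two RUMs that agree on all sets up to size $\Omega(\sqrt{n/\log n})$ but have disjoint sets of overall winners. A pigeonhole argument replaces the $k$-deck theorems used in [7]. We also obtain their approximation guarantee for slightly larger sets by a coupling.

### 1.2 Related work

Inclusion–exclusion on choice probabilities goes back to Block and Marschak [2]. Falmagne [8] proved that non-negativity of the resulting sums characterizes RUMs, and Fiorini [9] reproved this using flows. One can deduce the existence of a hidden bias from this characterization, but that leaves the construction to Falmagne's theorem. We do not use it.

The closest precedent for our argument is the work of Chang, Narita, and Saito [4]. They compute the affine hull of the RUM polytope by an induction that compares rankings differing in the order of two items. Our building block is the same, and we combine such pairs in a single explicit signed sum. The plan of hiding one biased set is that of [7]. Distributions over subsets are also encoded as RUMs in [5].

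Chakrabarty and Huang [3] gave an analogue of the $O(nk)$ algorithm for coverage functions. Susan et al. [11] observed that sampling errors can grow exponentially in recursions of this kind, and obtained polynomial sample bounds when the frequent rankings are random. Chierichetti et al. [6] showed that sets of size $\Theta(\sqrt n)$ are necessary and sufficient for small constant error. Our Theorem 5.1 loses a factor of $\sqrt{\log n}$ against that size, but it is elementary and gives distance exactly one.

## 2 Preliminaries

### 2.1 Notation

Let $n\ge 2$. We write a permutation of $[n]=\{1,\dots,n\}$ as a list from best to worst. A set appearing inside a list stands for its items in increasing order. The *winner* of a non-empty set $T$ is the item of $T$ listed first.

A RUM is a distribution $D$ over permutations, and $D_T(t)$ is the probability that $t$ wins $T$. The total variation distance $|\cdot|_{\rm tv}$ between distributions is at least their $\ell_\infty$ distance, so lower bounds for $\ell_\infty$ error apply to both.

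### 2.2 Query models

On input $T$, the Max-Dist oracle returns $D_T$, and the Max-Sample oracle returns an independent draw from $D_T$. A reconstruction algorithm outputs an estimate of $D_T$ for every non-empty $T$. Its *error* is the largest error among these estimates.

## 3 The exponential lower bound

For any sets $S$ and $T$,

$$
\sum_{A:\;T\subseteq A\subseteq S}(-1)^{|S\setminus A|}=\begin{cases}1&\text{if }T=S,\\0&\text{otherwise.}\end{cases}\tag{3.1}
$$

Indeed, the sum is empty if $T\not\subseteq S$, and otherwise it is the expansion of $(1-1)^{|S\setminus T|}$.

Call a subset of $[n]$ *admissible* if it contains the items $1$ and $2$. For each of the $2^{n-2}$ admissible sets $A$, define

$$
\pi_A=\big([n]\setminus A,\;1,\;2,\;A\setminus\{1,2\}\big),\qquad
\sigma_A=\big([n]\setminus A,\;2,\;1,\;A\setminus\{1,2\}\big).
$$

Let $D$ give mass $w=2^{1-n}$ to each of these $2^{n-1}$ permutations.

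**Lemma 3.1.** *For every admissible $S$ there is a RUM $D^S$ such that $D^S_T=D_T$ for all $T\neq S$, and $D^S_S(1)=D_S(1)+w$.*

*Proof.* For every admissible $A\subseteq S$, add $(-1)^{|S\setminus A|}w$ to the mass of $\pi_A$ and subtract the same amount from the mass of $\sigma_A$. The masses remain non-negative and sum to one, so they define a RUM $D^S$.

The permutations $\pi_A$ and $\sigma_A$ have the same winner in $T$ unless $\{1,2\}\subseteq T\subseteq A$, in which case their winners are $1$ and $2$ respectively. So nothing changes on an inadmissible $T$. On an admissible $T$, the only change is that probability

$$
w\sum_{A:\;T\subseteq A\subseteq S}(-1)^{|S\setminus A|}
$$

passes from item $2$ to item $1$. By (3.1), this is $w$ if $T=S$ and $0$ otherwise. ∎

**Theorem 3.1 (Main theorem).** *Suppose an adaptive randomized algorithm makes at most $q$ Max-Dist queries and, on every RUM, has $\ell_\infty$ error less than $2^{-n}$ with probability at least $p$. Then $q\ge p\,2^{n-2}-1$.*

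*Proof.* Fix the random bits and run the algorithm on $D$. If this run does not query $S$, then the run on $D^S$ receives the same answers and gives the same output. That output is accurate for at most one $D^S$, because for $S'\ne S$ the RUMs $D^S$ and $D^{S'}$ differ by $w=2\cdot2^{-n}$ on $S$. Hence the algorithm succeeds on at most $q+1$ of the $2^{n-2}$ RUMs $D^S$. Averaging over the random bits gives $p\,2^{n-2}\le q+1$. ∎

An error of $o(2^{-3n/2})$ is eventually below $2^{-n}$, so this proves Corollary 3.1 of [7].

**Remark.** The same argument works if, as in [7], we start from the uniform distribution on all permutations. Given $S$ of size $s\ge2$, name two of its items $1$ and $2$. Replace $\pi_A$ and $\sigma_A$ by the classes of permutations obtained by ordering their two outer blocks arbitrarily, and spread each change of mass evenly over its class. The classes are disjoint, and for $|A|=j$ each has mass $(n-j)!\,(j-2)!/n!$. So we may take $w$ to be the minimum of this quantity over $2\le j\le s$.

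For $s\le n/2$, the range used in the lower bound of [7], this gives $w=(n-s)!\,(s-2)!/n!$. That is at least their bias $(n-s)!\,\lfloor\frac{s-1}2\rfloor!\,\lceil\frac{s-1}2\rceil!/n!$. For constant $s$, the $\binom ns$ choices of $S$ show that error $o(n^{-s})$ requires $\Omega(n^s)$ queries, a bound stated there without proof.

## 4 RUMs with bounded support

A *tail* of a permutation is the set of its last $j$ items, for some $j\in[n]$. For $t\in A$, let $P_A(t)$ be the probability that $A$ is a tail and $t$ wins $A$. An item $t\in T$ wins $T$ exactly when the tail starting at $t$ contains $T$. This gives the Block–Marschak identity

$$
D_T(t)=P_T(t)+L_T(t),\qquad\text{where } L_T(t)=\sum_{A\supsetneq T}P_A(t).\tag{4.1}
$$

The proof below rests on the same identity as the one in [7]. It merges the search for tails and the reconstruction into one pass.

**Theorem 4.1.** *If $D$ is supported on $k$ permutations, then $nk$ Max-Dist queries suffice to determine every $D_T$.*

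*Proof.* We compute $P_T$ and $D_T$ in order of decreasing $|T|$. On reaching $T$ we know $L_T$. We therefore know $1-\sum_{t\in T}L_T(t)=\sum_{t\in T}P_T(t)$, which is the probability that $T$ is a tail. If it is zero, then $P_T=0$ and $D_T=L_T$. Otherwise we query $T$ and set $P_T=D_T-L_T$. Only tails of the $k$ permutations are queried, and there are at most $nk$ of them. ∎

For polynomial running time, visit only $[n]$ and the non-empty sets $A\setminus\{t\}$ with $P_A(t)>0$, and evaluate (4.1) on demand. This recovers the algorithm of [7].

### 4.1 A matching lower bound

The construction of Section 3 can be run on many pairs of items at once, without using more permutations.

**Theorem 4.2.** *Let $2\le k\le2^{n/2}$. Suppose an algorithm makes at most $q$ Max-Dist queries and, on every RUM with support size at most $k$, has $\ell_\infty$ error less than $1/(2k)$ with probability at least $p$. Then $q\ge pnk/16-1$.*

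*Proof.* Let $m=\lfloor\log_2k\rfloor-1$ and $r=\lfloor(n-m)/2\rfloor\ge n/4$. Form $r$ disjoint pairs $(a_i,b_i)$ from the items outside $[m]$. If an item is left over, always list it last. For every $B\subseteq[m]$, give mass $w=2^{-m-1}\ge1/k$ to each of

$$
([m]\setminus B,\;a_1,b_1,\dots,a_r,b_r,\;B)\quad\text{and}\quad([m]\setminus B,\;b_1,a_1,\dots,b_r,a_r,\;B).
$$

For $i\in[r]$ and $S\subseteq[m]$, define a variant of this RUM as follows. For each $B\subseteq S$, swap the $i$th pair in one of the two lists, so that $a_i$ precedes $b_i$ in both if $|S\setminus B|$ is even, and follows it in both otherwise. All these RUMs have support size at most $k$.

Such a swap changes the winner of $T$ exactly when $T$ contains $a_i$ and $b_i$, avoids the earlier pairs, and satisfies $T\cap[m]\subseteq B$. By (3.1), the total effect on $T$ is a transfer of $w$ from $b_i$ to $a_i$ if the first two conditions hold and $T\cap[m]=S$. Otherwise there is no effect.

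Thus each set is affected by at most one variant, and the variant $(i,S)$ affects $S\cup\{a_i,b_i\}$. There are $r2^m\ge nk/16$ variants, and the proof of Theorem 3.1 applies to them. ∎

### 4.2 On reconstruction from samples

Theorem 4.1 of [7] also states that $O(\epsilon^{-2}n^5k^2\log(kn))$ Max-Sample queries give error $O(\epsilon)$. Its derivation treats the unrolled recursion as a sum of $O(nk)$ non-zero terms with coefficients in $[-1,1]$. However, unrolling (4.1) gives

$$
P_T(t)=\sum_{A\supseteq T}(-1)^{|A\setminus T|}D_A(t).
$$

If $t$ is first in one permutation and last in another, all $2^{n-1}$ terms for $T=\{t\}$ are non-zero. Restricting the recursion to tails shortens the sum but loses the bound on the coefficients.

We do not know whether the stated exponents hold. We prove a polynomial bound by another method, with no claim about running time. In the spirit of Angluin's automaton learner [1], it grows a family of sets until they account for all the others.

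**Theorem 4.3.** *Given $k\ge|\mathrm{supp}(D)|$ and $0<\epsilon<1$, one can reconstruct all $D_T$ with total variation error at most $\epsilon$, with probability at least $1-1/n$, using $(nk/\epsilon)^{O(1)}$ Max-Sample queries.*

*Proof.* Fix an item $t$. It suffices to estimate $D_T(t)$ within $\epsilon/n$ for all $T\ni t$, with failure probability at most $n^{-2}$. After doing so for each item, we output for each $T$ any distribution on $T$ that is coordinatewise within $\epsilon/n$ of the estimates.

Let $x_A$ be the indicator that $t$ wins $A\cup\{t\}$, and write $x_i=x_{\{i\}}$. Then $x_\varnothing=x_t=1$ and $x_Ax_B=x_{A\cup B}$. For a RUM $G$, put $\|f\|_G=(\mathbb E_Gf^2)^{1/2}$. Set $\lambda=\epsilon/(19n^3)$, choose an integer $R=O(k\log(k/\lambda))$ with $2^R>(1+2R/\lambda)^k$, and let $N=nR$ and $\delta=\lambda^2/(8N^2)$.

We maintain a family $\mathcal A$, initially $\{\varnothing\}$. Let $\mathcal F$ consist of the functions $\sum_{A\in\mathcal A}c_Ax_A$ with all $|c_A|\le1$. Call $T$ *$\eta$-close under $G$* if $\|x_T-f\|_G\le\eta$ for some $f\in\mathcal F$. The *prefixes* of $T$ are the sets $T\cap[j]$ for $j\in[n]$. Repeat the following for at most $R$ rounds, so that $|\mathcal A|\le N$ at the start of each round.

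1. Using fresh samples, estimate $\mathbb E_Dx_{A\cup B\cup\{i\}}$ within $\delta$ for all $A,B\in\mathcal A$ and $i\in[n]$. Choose any RUM $H$ that matches these estimates within $\delta$.
2. If every $T$ is $3n\lambda$-close under $H$, output the values $\mathbb E_Hx_T$ and stop. Otherwise choose a $T$ that is not, and add its prefixes to $\mathcal A$.

There are at most $RnN^2$ estimates. By Hoeffding's inequality, $O(\delta^{-2}\log N)$ samples for each make all of them accurate with probability at least $1-n^{-2}$. Over all items, this is $\tilde O(n^{20}k^7\epsilon^{-4})$ samples. Assume the estimates are accurate. Then $H$ exists, since $D$ qualifies.

*Claim.* Let $\eta\ge\lambda$ and $G\in\{D,H\}$. If all prefixes of $T$ are $\eta$-close under $G$, then some $f\in\mathcal F$ satisfies both $\|x_T-f\|_D\le3n\eta$ and $\|x_T-f\|_H\le3n\eta$.

To prove this, write $T=\{i_1<\dots<i_s\}$. Take $f_0=1$ and $f_j\in\mathcal F$ with $\|x_{i_1}\cdots x_{i_j}-f_j\|_G\le\eta$. Multiplication by an indicator does not increase norms, so $d_j=x_{i_j}f_{j-1}-f_j$ satisfies $\|d_j\|_G\le2\eta$. The function $d_j^2$ is a combination of the indicators in Step 1, with coefficients of total absolute value at most $4N^2$. Its expectations under $D$ and $H$ therefore differ by at most $8N^2\delta=\lambda^2$. Hence $d_j$ has norm at most $3\eta$ under both RUMs. The claim follows from the telescoping sum

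$$
x_T-f_s=\sum_{j=1}^s d_j\,x_{i_{j+1}}\cdots x_{i_s}.
$$

If the algorithm stops, the claim with $G=H$ and $\eta=3n\lambda$ gives, for every $T$,

$$
|\mathbb E_Dx_T-\mathbb E_Hx_T|\le18n^2\lambda+|\mathbb E_Df-\mathbb E_Hf|\le18n^2\lambda+2N\delta\le\epsilon/n.
$$

Suppose instead that it does not stop in any of the $R$ rounds. By the claim with $G=D$ and $\eta=\lambda$, each round $j$ adds a set that was not $\lambda$-close under $D$. Let $z_j$ be its indicator. Two distinct subsets of $z_1,\dots,z_R$ have sums differing by $\pm(z_j-f)$, where $j$ is the last index on which they disagree and $f\in\mathcal F$ at the start of round $j$. So the $2^R$ subset sums are more than $\lambda$ apart in $\|\cdot\|_D$. As functions on $\mathrm{supp}(D)$, they lie in a Euclidean ball of radius $R$ and dimension at most $k$. Comparing volumes gives $2^R\le(1+2R/\lambda)^k$, a contradiction. ∎

## 5 Queries to small subsets

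### 5.1 A lower bound with maximal distance

The next theorem implies Theorem 5.3 of [7]. Its first step is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem (see [10, Chapter XXI]).

**Theorem 5.1.** *Let $\ell$ be a positive integer with $\ell^2\log_2n<\lfloor n/2\rfloor$. There are RUMs $D$ and $D'$ such that $D_Q=D'_Q$ whenever $|Q|\le\ell$, while $D_{[n]}$ and $D'_{[n]}$ have disjoint supports.*

*Proof.* Let $r=\lfloor n/2\rfloor$. For $X\subseteq\{0,\dots,r-1\}$, the $\ell$ power sums $\sum_{x\in X}x^d$ with $0\le d<\ell$ are integers in $[0,n^\ell)$. Since $n^{\ell^2}<2^r$, two distinct sets $X$ and $Y$ have the same power sums. Delete their common elements. We still have $\sum_{x\in X}g(x)=\sum_{x\in Y}g(x)$ for every polynomial $g$ of degree less than $\ell$. Let $h-1$ be the largest element of $X\cup Y$, and assume it lies in $X$.

Color $h$ items red and $h$ items blue, and list the uncolored items last, in a fixed order. Distribute the colored items uniformly at random among levels $h-1,\dots,0$, ordered from best to worst, with one item of each color per level. In $D$, the red item of level $x$ precedes the blue one exactly when $x\in X$. Define $D'$ in the same way from $Y$. The overall winner is always red under $D$ and always blue under $D'$.

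Let $Q$, with $|Q|\le \ell$, have $i$ red and $j$ blue items. If $i=0$ or $j=0$, the order within levels is irrelevant, and $D_Q=D'_Q$. Otherwise this order matters only when the best level meeting $Q$ has both its items in $Q$. That happens at level $x$ with probability

$$
g(x)=\binom{x}{i-1}\binom{x}{j-1}\Big/\left(\binom hi\binom hj\right),
$$

a polynomial of degree $i+j-2<\ell$. So the probabilities of a red winner under $D$ and $D'$ differ by $\sum_{x\in X}g(x)-\sum_{x\in Y}g(x)=0$. The winner is always colored, and items of $Q$ with the same color are equally likely to win. Hence $D_Q=D'_Q$. ∎

### 5.2 Extrapolating to larger subsets

Finally we prove Theorem 5.4 of [7], using their estimator.

**Theorem 5.2.** *Let $|S|=K>\ell\ge1$, and let $\tilde D_S$ be the average of $D_T$ over the $\ell$-element subsets $T$ of $S$. Then $|\tilde D_S-D_S|_{\rm tv}\le1-\ell/K$.*

*Proof.* Draw a permutation from $D$ and, independently, a uniform $\ell$-element subset $T$ of $S$. The winners of $S$ and $T$ have distributions $D_S$ and $\tilde D_S$. They coincide whenever $T$ contains the winner of $S$, which has probability $\ell/K$. ∎

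In particular, for an integer $\ell=(1-\epsilon)K$, querying the fewer than $n^\ell$ sets of sizes $2,\dots,\ell$ gives error at most $\epsilon$ on every set of size at most $K$.

## 6 Conclusions

The exponential lower bound for RUM reconstruction follows from inclusion–exclusion applied to one adjacent swap. Adjacent swaps also determine the Max-Dist query complexity for support size $2\le k\le2^{n/2}$, and they give an elementary lower bound for small subsets. We leave open the optimal number of Max-Sample queries for bounded support, and whether that reconstruction can be done in polynomial time.
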